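# Causal effects and marginal distributions under many dependent risks can be estimated in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the causal effect of a confounded treatment on a duration that competes with many dependent risks. Each of $K$ latent times follows a linear model after its own unknown monotone transformation, and the errors are normal with an unknown correlation matrix. Only the first time and its cause are observed, subject to administrative censoring. Suppose that the regressors move the risks in $K$ different directions and that every cause has density at least $p$. We show that the information bound for the causal effect is at most of order $(\log K)^{5/2}/p^2$, whatever the correlations. For normal regressors, a closed-form estimator achieves this order and has a finite-sample guarantee. The marginal distribution of the duration can also be estimated with polynomial sample size and computing time. The exponent of $p$ is sharp: unknown dependence turns an effective sample size of $np$ into $np^2$. Without covariates the exponent can be $K-2$. The main tool is a strong log-concavity inequality for normal orthant probabilities.

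## 1 Introduction

Consider the effect of hours of job training on the time until employment. The hours are chosen by the participant and are therefore confounded. The unemployment spell may also go unobserved for many reasons: the study ends, or the participant moves, retires, returns to school or stops responding. All but the first of these may be related to the time until employment.

Willems, Rutten, Crommen and Van Keilegom (2024) model this situation with $K$ latent times, a separate power transformation for each, correlated normal errors and a control function. Their theory is for fixed $K$ and assumes a nonsingular information matrix. Their likelihood involves $K(K-1)/2$ correlations and high-dimensional normal integrals, and computing time limits their simulations to $K=2$. Since no two latent times are ever seen together, one may doubt that such a model can be learned when $K$ is large.

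We show that the causal effect and the marginal distribution can be learned, even when all $K$ transformations are unspecified. Let $p$ be a lower bound on the cause-specific densities over a fixed time window, so that $p$ is at best about $1/K$.

1. The causal effect is a Lipschitz function of the law of the data, with constant of order $(\log K)^{5/4}/p$ (Theorem 2).
2. For normal regressors, a sum of least squares fits estimates it with error of order $(\log K)^{5/4}/(p\sqrt n)$ once $n$ exceeds a polynomial threshold (Theorem 3).
3. In the same setting, the marginal distribution of the duration has an explicit expression and can be estimated in polynomial time (Theorem 4).
4. The power of $p$ cannot be improved, and without a condition on the regressors no polynomial bound holds (Theorem 5).

The upper bounds are uniform over all positive definite correlation matrices, and neither estimator evaluates a multivariate normal integral. The results concern a continuous treatment with a normally distributed instrument. Binary treatments are not covered.

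### 1.1 Related literature

The joint law of competing risks is not identified without restrictions (Tsiatis, 1975). One line of work restores identification through parametric assumptions (Deresa and Van Keilegom, 2020; Czado and Van Keilegom, 2023). Crommen et al. (2024) and Willems et al. (2024) add an instrument to such models.

A second line uses regressors (Heckman and Honoré, 1989; Abbring and van den Berg, 2003), and Lee (2006) allows unknown transformations. Shih et al. (2026) and Tedesco (2026) obtain identification from exclusion restrictions. Closest to our approach are Lee and Lewbel (2013). They relate derivatives of the observed survival function to the cause-specific densities, and obtain identification under a rank condition. Our equation (3) is an instrumental variable version of their relation. We prove that normal errors force the rank condition, and we bound the condition number.

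Finite-sample results come from the literature on self-selection, where the largest of several outcomes is observed. Cherapanamjeri et al. (2023) give a polynomial-time estimator for observed labels and independent normal errors of known variance, and ask about correlated errors. Zhou (2026) treats unobserved labels with a known common correlation. Neither allows an unknown correlation matrix or unknown transformations.

Theorem 1 strengthens the log-concavity that follows from Prékopa (1973). Its proof uses the $L^2$ method of convex geometry (Cordero-Erausquin et al., 2004; Kolesnikov and Milman, 2018). Livshyts (2021) combined this method with a Gaussian trace inequality to obtain an estimate of the same type, with a loss proportional to the dimension. We prove a trace inequality for polyhedra whose loss is logarithmic. This is what yields the sharp power of $p$.

### 1.2 Outline

Section 2 specifies the model. Section 3 treats identification and estimation, and Section 4 gives the lower bounds. All proofs are in the appendices.

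## 2 The model

### 2.1 Model specification

Let $T^1,\dots,T^K$, with $K\ge2$, be latent log-times, of which $T^1$ is of interest. Let $C$ be an administrative censoring time. Put $Y=\min(T^1,\dots,T^K,C)$, $\Delta_k=\mathbb 1(Y=T^k)$ and $\Delta=(\Delta_1,\dots,\Delta_K)^\top$. We observe $(Y,\Delta,X,W,Z)$, where $X\in\mathbb R^m$ contains covariates, $Z$ is the treatment and $W$ is an instrument. The model is

$$\Lambda_k(T^k)=X^\top\beta_k+Z\alpha_k+V\lambda_k+\epsilon_k,\qquad k=1,\dots,K,\tag{1}$$

$$Z=X^\top\pi+\gamma W+V.\tag{2}$$

Here $V$ is the control function. Each $\Lambda_k$ is an unknown, increasing, continuously differentiable bijection of $\mathbb R$, which absorbs the intercept and the error scale.

Fix a window of log-times, taken to be $I=[0,1]$, and define

$$\psi_k(t)=\frac{\alpha_k}{\Lambda_k'(t)},\qquad \Psi=\int_I\psi_1(t)\,dt .$$

Thus $\psi_1(t)$ is the causal derivative of $T^1$ with respect to the treatment for a subject with $T^1=t$, and $\Psi$ is its average over the window. In a log-linear model, $\Psi$ is the usual treatment coefficient.

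Write $R=(X,V)$. Let $S(t\mid R)$ be the conditional survival function of $\min_kT^k$, and let $f_k(t\mid R)$ be its sub-density for cause $k$. For constants $L\ge2$ and $p\in(0,1/2]$, we assume:

**(A1)** $W\sim\mathcal N(0,1)$ and $\epsilon\sim\mathcal N_K(0,\Omega)$, where $\Omega$ is a positive definite correlation matrix. The variables $W$, $\epsilon$, $R$ and $C$ are mutually independent.

**(A2)** $1/L\le|\gamma|\le L$. On $I$ we have $\Lambda_1'\ge1/L$, and $0<\Lambda_k'\le L$ and $|\psi_k|\le L$ for all $k$.

**(A3)** $P(Y>1)\ge1/L$, and $\mathbb E[f_k(t\mid R)\,\mathbb 1\{S(t\mid R)\ge1/L\}]\ge p$ for all $k$ and all $t\in I$.

Assumption (A3) says that every cause occurs among subjects who have a fair chance of being at risk. Throughout, $\ell=\log(2K)$. Positive constants $c_L$ and $C_L$ depend only on $L$ and may change from line to line.

### 2.2 Useful definitions and distributions

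Substituting (2) in (1) gives $\Lambda_k(T^k)=\mu_k+U_k$, where

$$\mu=BX+(\alpha+\lambda)V,\qquad U=\gamma\alpha W+\epsilon,$$

and $B$ is the $K\times m$ matrix with rows $(\beta_k+\alpha_k\pi)^\top$. The vector $U$ is normal, independent of $R$, and has variances in $[1,C_L]$. Put $G(a)=P(U>a)$, with coordinatewise inequality, and $G_k=-\partial_kG$. With $\Lambda=(\Lambda_1,\dots,\Lambda_K)^\top$,

$$S(t\mid R)=G(\Lambda(t)-\mu),\qquad f_k(t\mid R)=\Lambda_k'(t)\,G_k(\Lambda(t)-\mu).$$

Let $S_C(t)=P(C>t)$. Given $R$, the observed events of cause $k$ have sub-density $S_C(t)f_k(t\mid R)$.

Given $(R,W)$, the survival function of $\min_kT^k$ is that of $\epsilon$ evaluated at $\Lambda(t)-\mu-\gamma\alpha W$. Gaussian integration by parts in $W$ therefore gives

$$\mathbb E[W\mathbb 1(Y>t)\mid R]=\gamma\,S_C(t)\sum_{k=1}^K\psi_k(t)f_k(t\mid R).\tag{3}$$

This equation is linear in the causal effects and does not contain $\Omega$. The difficulty is to show that the functions $f_1,\dots,f_K$ are far from linearly dependent.

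We also use Nazarov's inequality (Nazarov, 2003; Chernozhukov et al., 2017). A normal vector $\xi\in\mathbb R^K$ with variances at least one satisfies

$$P(\xi\le a+r\mathbf 1)-P(\xi\le a)\le r\big(\sqrt{2\log K}+2\big)\qquad\text{for all } a\in\mathbb R^K,\ r>0.$$

In particular,

$$\sum_kG_k(a)\le\sqrt{2\log K}+2,\qquad \sum_kf_k(t\mid R)\le C_L\sqrt\ell\quad(t\in I).\tag{4}$$

## 3 Model identification and estimation

### 3.1 Model identification

The following inequality is proved in Appendix A.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $K\ge1$, let $\Omega$ be a positive definite correlation matrix, and put $G_\Omega(a)=P(\epsilon>a)$ for $\epsilon\sim\mathcal N_K(0,\Omega)$. Then, for every $a\in\mathbb R^K$,*

$$-\nabla^2\log G_\Omega(a)\ \succeq\ \frac{c_0\,G_\Omega(a)}{\log(2K)}\,\operatorname{diag}\big(-\nabla G_\Omega(a)\big).$$

Rescaling the coordinates gives the form that we use. If $G$ belongs to a nonsingular normal vector with variances in $[1,C_L]$, then for all $u\in\mathbb R^K$,

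$$(u^\top\nabla G)^2-G\,u^\top\nabla^2G\,u\ \ge\ \frac{c_L}{\ell}\,G^3\sum_kG_ku_k^2.\tag{5}$$

Our condition on the regressors is that the index vector $\mu$ has bounded Fisher information for location.

**(A4)** There is a random vector $\zeta$ with $\mathbb E[\zeta\zeta^\top]\preceq L^2I_K$ such that $\mathbb E[\nabla F(\mu)]=\mathbb E[\zeta F(\mu)]$ for every smooth bounded $F$ with bounded gradient.

If $\mu$ has a smooth density, $\zeta$ is minus the gradient of its logarithm. The assumption requires at least $K$ continuous regressors, counting $V$. It requires neither unbounded support nor the exclusion of any covariate from any risk.

Let $d_H(P,\tilde P)^2=\int(\sqrt{dP}-\sqrt{d\tilde P})^2$ be the squared Hellinger distance.

**Theorem 2.** *Let $P$ be the law of the data in a model satisfying (A1)–(A4). Let $\tilde P$ be their law in a model satisfying (A1) and (A2), with the same $\pi$, $\gamma$ and law of $R$. Then*

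$$\int_I|\psi_1(t)-\tilde\psi_1(t)|\,dt\ \le\ C_L\,\frac{\ell^{5/4}}{p}\,d_H(P,\tilde P).$$

The proof is in Appendix B. The two models may have different transformations, coefficients and correlations. Letting $\tilde P$ tend to $P$ along a regular submodel with a known first stage shows that its Cramér–Rao bound for $\Psi$ is at most $C_L\ell^{5/2}/p^2$. This includes the submodels with Yeo–Johnson transformations.

### 3.2 Estimation of the causal effect

For an explicit estimator we add the following assumptions.

**(A5)** $X\sim\mathcal N_m(0,I_m)$, and $V$ is a centered, possibly degenerate normal variable independent of $X$. The variances of $Z$ and of each $\mu_k$ are at most $L^2$, and $BB^\top\succeq L^{-2}I_K$.

**(A6)** On $I$, each $\Lambda_k$ is twice continuously differentiable with $|\Lambda_k''|\le L\Lambda_k'$, and $S_C$ is $L$-Lipschitz.

**(A7)** The data consist of $n$ independent copies of $(Y,\Delta,X,W,Z)$.

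Assumption (A5) implies $K\le m$, and it implies (A4) with $\zeta=(BB^\top)^{-1}BX$.

Put $X_+=(1,X^\top)^\top$, $f=(f_1,\dots,f_K)^\top$ and $\psi=(\psi_1,\dots,\psi_K)^\top$. Multiplying (3) by $X_+$ and taking expectations gives

$$\mathbb E[X_+W\mathbb 1(Y>t)]=\gamma A(t)\psi(t),\qquad A(t)=S_C(t)\,\mathbb E[X_+f(t\mid R)^\top].\tag{6}$$

Divide $I$ into $J=\lceil n^{1/3}\rceil$ equal intervals $I_j$, and compute

$$\hat A_j=\frac Jn\sum_{i=1}^nX_{+i}\Delta_i^\top\mathbb 1(Y_i\in I_j),\qquad \hat y_j=\frac Jn\sum_{i=1}^nX_{+i}W_i\int_{I_j}\mathbb 1(Y_i>t)\,dt .$$

With $\dagger$ denoting the Moore–Penrose inverse and $e_1$ the first unit vector, the estimator is

$$\hat\Psi=\frac1{\hat\gamma J}\sum_{j=1}^Je_1^\top\hat A_j^\dagger\,\hat y_j,\qquad \hat\gamma=\frac1n\sum_{i=1}^nW_iZ_i .$$

It takes $O(nm+n^{1/3}mK^2)$ operations. The integration by parts is in the spirit of average derivative estimation (Stoker, 1986), and the accumulation of local fits follows Aalen (1989).

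### 3.3 Consistency and asymptotic normality

**Theorem 3.** *Assume (A1)–(A7). There is an absolute constant $c_1$ such that, for $\delta\in(0,1)$ and $n\ge C_L\{m/(p\delta)\}^{c_1}$,*

$$P\Big(|\hat\Psi-\Psi|\le C_L\frac{\ell^{5/4}}{p\sqrt{n\delta}}\Big)\ge1-\delta .$$

*Moreover, for a fixed model, $\sqrt n(\hat\Psi-\Psi)\xrightarrow{d}\mathcal N(0,\sigma_\Psi^2)$ with $\sigma_\Psi^2\le C_L\ell^{5/2}/p^2$.*

The proof, in Appendix C, also gives the influence function. No nonsingularity of an information matrix is assumed.

### 3.4 The marginal distribution

Under dependent censoring one also wants $F_1(t)=P(T^1\le t)$. Let $\bar x(t)$ and $I_m-M(t)$ be the mean and covariance matrix of $X$ given $Y=t$ and $\Delta_1=1$. Put $b(t)=B^\top e_1/\Lambda_1'(t)$.

For $t\in I_j$, estimate $\bar x$ and $M$ from the sample moments of $X$ among the cause-1 events in $I_j$. Estimate the $l$th entry of $b$ by $e_1^\top\hat A_j^\dagger\hat y_j^{(l)}$, where $\hat y_j^{(l)}$ is $\hat y_j$ with $X_+W$ replaced by $X_+X_l-e_{l+1}$. With $\varrho=n^{-1/8}$, set

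$$\hat F_1(t)=\Phi\Bigg(\frac{\hat{\bar x}^\top(\hat M+\varrho I_m)^{-1}\hat b}{\{\hat b^\top(\hat M+\varrho I_m)^{-1}\hat b\}^{1/2}}\Bigg),$$

and set $\hat F_1(t)=1/2$ if this is undefined.

**Theorem 4.** *Assume (A1)–(A7) and let $t\in I$. Then*

$$\Phi^{-1}(F_1(t))=\frac{\bar x(t)^\top M(t)^\dagger b(t)}{\{b(t)^\top M(t)^\dagger b(t)\}^{1/2}}.\tag{7}$$

*There is an absolute constant $c_2$ such that, for $\delta,\varepsilon\in(0,1)$ and $n\ge C_L\{m/(p\delta\varepsilon)\}^{c_2}$, we have $|\hat F_1(t)-F_1(t)|\le\varepsilon$ with probability at least $1-\delta$.*

The proof is in Appendix D. We have not optimized $c_1$ or $c_2$, and we do not claim a root-$n$ rate for $\hat F_1$.

## 4 Lower bounds on the asymptotic variance

Consider a regular one-parameter submodel with $\Psi=\theta$ and Fisher information $\mathcal I$ at $\theta=0$. Every regular estimator of $\Psi$ then has asymptotic variance at least $1/\mathcal I$. In both parts of the next theorem, the treatment is randomized, the transformations are affine and known, and the risks are independent at $\theta=0$.

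**Theorem 5.**

*(a) For every $\varepsilon>0$ there is an $L$ such that the following holds for infinitely many $K$. There is a model satisfying (A1)–(A6) with $m=K$ and $p\ge K^{-1-\varepsilon}$, and a submodel through it in which only $\alpha_1$ and $\Omega$ vary, such that*

$$1/\mathcal I\ge K^{2-\varepsilon}.$$

*If $\Omega$ is instead held fixed, then $1/\mathcal I\le K^{1+\varepsilon}$.*

*(b) There is an absolute $L$ such that the following holds for every even $K\ge4$. There are models without covariates that satisfy (A1)–(A3) and (A6) with arbitrarily small $p$, and submodels through them, such that*

$$1/\mathcal I\ge c_K\,p^{-(K-2)},$$

*where $c_K>0$ depends only on $K$.*

Part (a) shows that the power of $p$ in Theorems 2 and 3 is sharp. It also shows that the loss comes from the unknown correlations, since the transformations are known in this example. Part (b) shows that (A4) cannot simply be dropped.

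The proof is in Appendix E. It uses the fact that survival from other risks selects subjects in a way that can imitate a treatment effect. A related degeneracy at independence is known for sample selection models (Lee and Chesher, 1986).

## Appendix A. Proof of Theorem 1

Notation in this appendix is local, and $c,C$ are absolute constants. Let $\nu$ be the standard normal law on $\mathbb R^K$. Write $-\epsilon_k=n_k\cdot x$ with $x\sim\nu$ and linearly independent unit vectors $n_k$. With $b=-a$, put

$$P=\{x:n_k\cdot x\le b_k\text{ for all }k\},\qquad S=\nu(P)=G_\Omega(a).$$

Let $F_k$ be the facets of $P$, and let $\sigma$ be surface measure weighted by the normal density. Then $\sigma(F_k)=-\partial_kG_\Omega(a)$.

We use two standard inequalities (Bakry et al., 2014; Talagrand, 1996). First, $\nu$ conditioned on a convex set satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(g^2)\le2\mathbb E|\nabla g|^2$. Second, every probability measure $\rho$ satisfies $W_2(\rho,\nu)^2\le2\,\mathrm{KL}(\rho\,\|\,\nu)$, where $W_2$ is the quadratic Wasserstein distance.

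### A.1 A trace inequality

**Lemma 1.** *For every smooth bounded $g$ with bounded gradient,*

$$\int_{\partial P}g^2\,d\sigma\le\frac{C\ell}{S^2}\int_P(g^2+|\nabla g|^2)\,d\nu .$$

*Proof.* Put $\ell_*=\log(4K/S)$, $\omega_k=\sqrt{\ell_*}+\max(b_k,0)$ and $\delta=S/(160\ell_*)$. Define

$$P_r=\{x:n_k\cdot x\le b_k-r\omega_k\text{ for all }k\}.$$

*Step 1: $\nu(P_{2\delta})\ge S/2$.* The constraints with $b_k\le4\sqrt{\ell_*}$ move by at most $10\delta\sqrt{\ell_*}$. By Nazarov's inequality, this removes mass at most $40\delta\ell_*=S/4$. Every other constraint has $b_k-2\delta\omega_k\ge b_k/2\ge2\sqrt{\ell_*}$. These remove mass at most $Ke^{-2\ell_*}\le S/4$.

*Step 2: a vector field.* Let $\Pi$ be the nearest-point projection onto $P_\delta$, and put $v(x)=x-\Pi(x)$. The map $v$ is Lipschitz, monotone and piecewise affine. Its derivative is almost everywhere an orthogonal projection, whose rank we denote by $q(x)$. On $F_k$,

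$$n_k\cdot v\ge\delta\omega_k\ge\delta\sqrt{\ell_*}.\tag{8}$$

We can write $v=\sum_ky_kn_k$ with $y_k\ge0$, where $y_k>0$ only for constraints of $P_\delta$ that are active at $\Pi(x)$. Let $x'$ be the point of $P_{2\delta}$ nearest to $x$, and put $D(x)=|x-x'|$. Then $|v|\le D$. For $x\in P$ we have $n_k\cdot x\le\omega_k$, and so

$$D^2\ge v\cdot(x-x')\ge\sum_ky_k\,n_k\cdot(\Pi(x)-x')\ge\delta\sum_ky_k\omega_k\ge\delta\,x\cdot v.\tag{9}$$

*Step 3: entropy bounds.* Normalize $g$ so that $d\rho=g^2\mathbb 1_P\,d\nu$ is a probability measure. Put

$$\mathcal E=\int_P|\nabla g|^2d\nu,\qquad\Theta=2\mathcal E+\log(2/S).$$

The logarithmic Sobolev inequality on $P$ gives $\mathrm{KL}(\rho\,\|\,\nu)\le\Theta$. By Step 1, the same bound holds for $\nu$ conditioned on $P_{2\delta}$. Talagrand's inequality and the triangle inequality for $W_2$ give

$$\int D^2d\rho\le8\Theta.\tag{10}$$

For $0<\lambda\le1$, the map $x\mapsto x+\lambda v(x)$ is injective and has Jacobian determinant $(1+\lambda)^{q}$. A change of variables gives

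$$\int(1+\lambda)^{q}\exp\big(-\lambda\,x\cdot v-\lambda^2|v|^2/2\big)\,d\nu\le1 .$$

The entropy inequality $\int h\,d\rho\le\mathrm{KL}(\rho\,\|\,\nu)+\log\int e^hd\nu$ now yields

$$\log(1+\lambda)\int q\,d\rho\le\Theta+\lambda\int x\cdot v\,d\rho+\frac{\lambda^2}2\int|v|^2d\rho .$$

Use $1\le\lambda/\log(1+\lambda)\le1+\lambda$ together with (9) and (10), and take $\lambda=\sqrt\delta$. This gives

$$\int(q-x\cdot v)\,d\rho\le\frac{2\Theta}\lambda+\frac{8\lambda\Theta}\delta+8\lambda\Theta\le\frac{18\Theta}{\sqrt\delta}.$$

*Step 4: conclusion.* By (8) and the divergence theorem,

$$\delta\sqrt{\ell_*}\int_{\partial P}g^2d\sigma\le\int_P\{g^2(q-x\cdot v)+2g\,v\cdot\nabla g\}\,d\nu\le\frac{18\Theta}{\sqrt\delta}+8\Theta+\mathcal E\le\frac{27\Theta}{\sqrt\delta}.$$

Hence

$$\int_{\partial P}g^2d\sigma\le C\Theta\ell_*S^{-3/2}\le C(1+\mathcal E)\,\ell\,S^{-3/2}\log^2(2/S)\le C(1+\mathcal E)\,\ell\,S^{-2}.\qquad\blacksquare$$

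### A.2 From the trace inequality to the Hessian

Fix $u\in\mathbb R^K$ and let $e$ solve $n_k\cdot e=u_k$ for all $k$. Then $G_\Omega(a+ru)=\nu(P-re)$. Differentiating twice at $r=0$ gives

$$\mathcal D:=-u^\top\nabla^2\log G_\Omega(a)\,u=|e|^2-\operatorname{Var}(e\cdot x\mid x\in P).$$

Choose a smooth convex function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi''>0$ on $(0,\infty)$. Put

$$H_N(x)=\sum_k\chi\big(N(n_k\cdot x-b_k)\big),\qquad d\nu_N=S_N^{-1}e^{-H_N}d\nu,$$

where $S_N$ is the normalizing constant. By dominated convergence, $S_N\to S$ and $\operatorname{Var}_{\nu_N}(e\cdot x)\to\operatorname{Var}(e\cdot x\mid x\in P)$.

Let $\mathcal L_N\varphi=\operatorname{tr}\nabla^2\varphi-(x+\nabla H_N)\cdot\nabla\varphi$. The functions $\mathcal L_N\varphi$, with $\varphi$ smooth and compactly supported, are dense in the mean-zero subspace of $L^2(\nu_N)$ (Cordero-Erausquin et al., 2004). They satisfy Bochner's identity

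$$\int(\mathcal L_N\varphi)^2d\nu_N=\int\big(\|\nabla^2\varphi\|^2+|\nabla\varphi|^2+\nabla\varphi^\top\nabla^2H_N\nabla\varphi\big)\,d\nu_N,$$

where $\|\cdot\|$ is the Frobenius norm.

Let $l_N$ be $e\cdot x$ minus its $\nu_N$-mean. Choose $\varphi_N$ with $\int(l_N+\mathcal L_N\varphi_N)^2d\nu_N\le1/N$, and put $w=e-\nabla\varphi_N$. Expand the square, using Bochner's identity and $\int l_N\mathcal L_N\varphi_N\,d\nu_N=-\int e\cdot\nabla\varphi_N\,d\nu_N$. The result is

$$\mathcal D_N:=\int\big(|w|^2+\|\nabla w\|^2+\nabla\varphi_N^\top\nabla^2H_N\nabla\varphi_N\big)\,d\nu_N\longrightarrow\mathcal D.\tag{11}$$

We next show that $z_k=n_k\cdot\nabla\varphi_N$ is asymptotically zero on $F_k$. For $x\in F_k$,

$$z_k(x)^2\le2N\int_{1/N}^{2/N}z_k(x+rn_k)^2dr+\frac4N\int_0^{2/N}\|\nabla w(x+rn_k)\|^2dr .$$

For $0\le r\le2/N$ we have $H_N(x+rn_k)\le K\chi(2)$, and the normal density at $x+rn_k$ is $e^{-b_kr-r^2/2}$ times its value at $x$. For $1/N\le r\le2/N$ we also have $\nabla\varphi_N^\top\nabla^2H_N\nabla\varphi_N\ge cN^2z_k^2$. Integrating over $F_k$ therefore gives

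$$\int_{F_k}z_k^2\,d\sigma\le C'\,\mathcal D_N/N\longrightarrow0,$$

where $C'$ may depend on $K$ and $b$ but not on $N$.

Finally, $u_k=n_k\cdot w+z_k$. Apply Lemma 1 to each coordinate of $w$, and note that $\nu=S_N\nu_N$ on $P$. Then

$$\Big(\sum_k\sigma(F_k)u_k^2\Big)^{1/2}\le\Big(\int_{\partial P}|w|^2d\sigma\Big)^{1/2}+o(1)\le\Big(\frac{C\ell}{S^2}S_N\mathcal D_N\Big)^{1/2}+o(1).$$

By (11), $\sum_k\sigma(F_k)u_k^2\le C\ell\,\mathcal D/S$, which is the assertion. ∎

## Appendix B. Proof of Theorem 2

Fix $t\in I$ and a unit vector $u$. Let $q=(G_k(\Lambda(t)-\mu))_{k\le K}$ and $s^2=\mathbb E(u^\top q)^2$. The function $F=-G\,u^\top\nabla G$ is smooth and bounded, with bounded gradient. By (5),

$$u^\top\nabla F\ge-2(u^\top\nabla G)^2+\frac{c_L}\ell\,G^3\sum_kG_ku_k^2 .$$

Evaluate this at $\Lambda(t)-\mu$ and take expectations. By (A4) and the Cauchy–Schwarz inequality, the left side has mean at most $Ls$. By (A2) and (A3), $\mathbb E[G^3G_k]\ge p/L^4$. Thus $2s^2+Ls\ge c_Lp/\ell$, and so $s\ge c_Lp/\ell$. We have shown that

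$$\Gamma(t):=\mathbb E[qq^\top]\succeq c_L(p/\ell)^2I_K .$$

Put $\iota(t)=\operatorname{sign}(\psi_1(t)-\tilde\psi_1(t))$ and

$$g(t,R)=\iota(t)\,\frac{e_1^\top\Gamma(t)^{-1}q}{\Lambda_1'(t)S_C(t)} .$$

Then $\mathbb E[gS_Cf_k]=\iota(t)\mathbb 1(k=1)$ and $\mathbb E g^2\le C_L\ell^2/p^2$.

The common first stage makes $R$ the same function of the data in both models. Consider the statistic

$$\xi=W\int_Ig(t,R)\mathbb 1(Y>t)\,dt-\gamma\,g(Y,R)\,\tilde\psi(Y)^\top\Delta\,\mathbb 1(Y\in I).$$

Equation (3), applied in each model, gives

$$\tilde{\mathbb E}\xi=0,\qquad\mathbb E\xi=\gamma\int_I|\psi_1-\tilde\psi_1|\,dt.$$

In both models $W$ is independent of $R$, the law of $R$ is the same, and (4) holds. Hence $\mathbb E\xi^2+\tilde{\mathbb E}\xi^2\le C_L\ell^{5/2}/p^2$. The theorem follows from

$$|\mathbb E\xi-\tilde{\mathbb E}\xi|\le\{2(\mathbb E\xi^2+\tilde{\mathbb E}\xi^2)\}^{1/2}d_H(P,\tilde P).\qquad\blacksquare$$

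## Appendix C. Proof of Theorem 3

Here and in Appendix D, $Q$ denotes a bound of the form $C_L(m/p)^{c}$, with an absolute exponent $c$ that may change from line to line.

*Step 1: conditioning of $A(t)$.* Let $\bar G(a)=P(\mu+U>a)$ and $\bar G_k=-\partial_k\bar G$. The vector $\mu+U$ is centered normal. Its covariance matrix $\bar\Sigma$ has diagonal entries in $[1,C_L]$ and satisfies $\bar\Sigma\succeq L^{-2}I_K$. So $\bar G$ is the convolution of a function bounded by one with $\mathcal N(0,L^{-2}I_K)$. Its derivatives of order at most four along unit vectors are therefore bounded by $C_L$.

At $a=\Lambda(t)$, Assumption (A3) gives $\bar G\ge1/L$ and $\Lambda_k'\bar G_k\ge p$. In particular, $\bar G_k\ge p/L$ and $\Lambda_k'\ge p$.

Gaussian integration by parts in $X$ gives

$$A(t)=S_C(t)\begin{pmatrix}-\nabla\bar G^\top\\ B^\top\nabla^2\bar G\end{pmatrix}\operatorname{diag}(\Lambda'(t)).$$

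Take $x\in\mathbb R^K$ and $u=\operatorname{diag}(\Lambda'(t))x$. Apply (5) to $\bar G$, and use $|B^\top y|\ge|y|/L$. This gives

$$c_L\frac p\ell|u|^2\le|u|\big(|\nabla\bar G|\,|u^\top\nabla\bar G|+|\nabla^2\bar G\,u|\big)\le C_L|u|\,|A(t)x| .$$

So the smallest singular value of $A(t)$ is at least $\kappa:=c_Lp^2/\ell$. Since $\Lambda_1'\ge1/L$, the vector $r(t)=(e_1^\top A(t)^\dagger)^\top$ satisfies the stronger bound

$$|r(t)|\le C_L\ell/p.\tag{12}$$

By (A6), the functions $A$, $\psi$ and $r$ are bounded by $Q$ and are $Q$-Lipschitz on $I$.

*Step 2: the error in one interval.* Put $N_i(t)=\Delta_i\mathbb 1(Y_i\le t)$. Define the random vector measure

$$d\mathcal M_i(t)=X_{+i}\{W_i\mathbb 1(Y_i>t)\,dt-\gamma\psi(t)^\top dN_i(t)\},$$

which has mean zero by (6). Let $A_j$ and $\psi^{(j)}$ be the averages of $A$ and $\psi$ over $I_j$, so that $\mathbb E\hat A_j=A_j$. Write

$$\hat s_j:=\hat y_j-\gamma\hat A_j\psi^{(j)}=\frac Jn\sum_i\mathcal M_i(I_j)+\hat d_j,$$

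$$\hat d_j=\frac{\gamma J}n\sum_iX_{+i}\int_{I_j}(\psi(t)-\psi^{(j)})^\top dN_i(t).$$

The mean of $\hat d_j$ is $\gamma J\int_{I_j}(A-A_j)(\psi-\psi^{(j)})\,dt$, which has norm at most $Q/J^2$. By (4), an event falls in $I_j$ with conditional probability at most $Q/J$ given $R$. Therefore

$$\mathbb E\|\hat A_j-A_j\|^2\le Qn^{-2/3},\qquad\mathbb E|\hat s_j|^2\le Qn^{-2/3},\qquad\mathbb E|\hat d_j|^2\le Qn^{-4/3}.\tag{13}$$

*Step 3: linearization.* Let $\mathcal A$ be the event that $\|\hat A_j-A_j\|\le\kappa/4$ for all $j$. Chebyshev's inequality gives $P(\mathcal A^c)\le Qn^{-1/3}$.

Let $t_j$ be the midpoint of $I_j$. For $n\ge Q$ we have $\|A_j-A(t_j)\|\le\kappa/4$. On $\mathcal A$, every $\hat A_j$ then has full column rank, and

$$\|\hat A_j^\dagger-A(t_j)^\dagger\|\le Q\big(\|\hat A_j-A_j\|+J^{-1}\big),\qquad\hat\gamma\hat\Psi-\gamma\Psi=\frac1J\sum_je_1^\top\hat A_j^\dagger\hat s_j .$$

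In the last sum, replace $e_1^\top\hat A_j^\dagger$ by $r(t_j)^\top$ and drop $\hat d_j$. By (13) and the Cauchy–Schwarz inequality, the error has absolute mean at most $Qn^{-2/3}$ on $\mathcal A$.

What remains is $n^{-1}\sum_i\sum_jr(t_j)^\top\mathcal M_i(I_j)$. Replacing $r(t_j)$ by $r(t)$ changes this by a centered average with standard deviation at most $Q/(J\sqrt n)$. Hence

$$\hat\gamma(\hat\Psi-\Psi)=\frac1n\sum_i\chi_i+\rho_n,\qquad\mathbb E[|\rho_n|\mathbb 1_{\mathcal A}]\le Qn^{-2/3},$$

where

$$\chi_i=\int_Ir(t)^\top d\mathcal M_i(t)-\Psi(W_iZ_i-\gamma).$$

The $\chi_i$ are independent, identically distributed and centered. Since $\mathbb E(r^\top X_+)^2=|r|^2$, the bounds (4) and (12) give $\mathbb E\chi_i^2\le C_L\ell^{5/2}/p^2$. Also, $\mathbb E(\hat\gamma-\gamma)^2\le C_L/n$.

The finite-sample bound now follows from the Markov and Chebyshev inequalities. The central limit theorem gives asymptotic normality, with $\sigma_\Psi^2=\mathbb E\chi_1^2/\gamma^2$. ∎

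## Appendix D. Proof of Theorem 4

*Step 1: the formula.* Put $a=\Lambda(t)$, $\sigma^2=\bar\Sigma_{11}$ and $z=a_1/\sigma=\Phi^{-1}(F_1(t))$. Let $w=-\log\bar G_1$. For $y\in\mathbb R^m$,

$$\mathbb E[e^{y^\top X}G_1(a-\mu)]=e^{|y|^2/2}\,\bar G_1(a-By).$$

Differentiating the logarithm at $y=0$ gives $\bar x=B^\top\nabla w(a)$ and $M=B^\top\nabla^2w(a)B$.

Condition $\mu+U$ on its first coordinate and standardize the other coordinates. This gives

$$\bar G_1(a)=\sigma^{-1}\phi(a_1/\sigma)\,G^*(Na),$$

where $\phi$ is the standard normal density and $G^*$ is a function as in Theorem 1, in dimension $K-1$. The rows of $N$ are positive multiples of $(e_j-\bar\Sigma_{j1}\sigma^{-2}e_1)^\top$, $j\ge2$. In particular, $N\bar\Sigma e_1=0$.

With $h=-\nabla\log G^*$ and $H=-\nabla^2\log G^*$, evaluated at $Na$,

$$\nabla w=\frac z\sigma e_1+N^\top h,\qquad\nabla^2w=\frac{e_1e_1^\top}{\sigma^2}+N^\top HN\succ0 .$$

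Let $x_0=B^\dagger\bar\Sigma e_1/\sigma$, so that $|x_0|\le Q$. Then

$$Mx_0=\frac{\Lambda_1'(t)}\sigma\,b,\qquad x_0^\top Mx_0=1,\qquad\bar x^\top x_0=z.\tag{14}$$

The vector $x_0$ lies in the range of $B^\top$, which is the range of $M$. Thus (14) proves (7).

*Step 2: regularization.* Since $\bar G_1\ge p/L$, both $\phi(z)$ and $G^*(Na)$ are at least $p/L$. Theorem 1 and Nazarov's inequality give

$$h^\top H^{-1}h\le\frac{\ell}{c_0(G^*)^2}\sum_jh_j\le Q.$$

By the Cauchy–Schwarz inequality, for all $y\in\mathbb R^m$,

$$(\bar x^\top y)^2\le(z^2+h^\top H^{-1}h)\,y^\top My\le Q\,y^\top My.\tag{15}$$

Put $x_\varrho=(M+\varrho I_m)^{-1}Mx_0$. The spectral theorem gives $(x_0-x_\varrho)^\top M(x_0-x_\varrho)\le\varrho|x_0|^2/4$. Together with (14) and (15), this implies

$$|\bar x^\top x_\varrho-z|+|x_0^\top Mx_\varrho-1|\le Q\sqrt\varrho .$$

The population version of the ratio in $\hat F_1$ equals $\bar x^\top x_\varrho/(x_0^\top Mx_\varrho)^{1/2}$. For $\varrho\le1/Q$ it is therefore within $Q\sqrt\varrho$ of $z$, and its denominator $\{b^\top(M+\varrho I_m)^{-1}b\}^{1/2}$ is at least $c_L$.

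*Step 3: sampling error.* Integration by parts in $X_l$ gives

$$\mathbb E[(X_+X_l-e_{l+1})\mathbb 1(Y>t)]=A(t)\big(B_{kl}/\Lambda_k'(t)\big)_{k\le K}.$$

The right side is $Q$-Lipschitz in $t$. So are the moments of $X$ of order at most two weighted by $S_Cf_1$, because they are expressed through derivatives of $\bar G$ of order at most three. The moment of order zero is at least $p/L$.

Each of these quantities, and $A(t)$, is estimated from the interval containing $t$ with bias at most $Q/J$ and standard deviation at most $Q\sqrt{J/n}$. Let $n$ exceed a fixed power of $Q/\delta$. With probability at least $1-\delta$, the errors in $\hat{\bar x}$, $\hat M$ and $\hat b$ are then at most $Q\delta^{-1/2}n^{-1/3}$.

By the resolvent identity, these errors change the ratio by at most $Q\delta^{-1/2}n^{-1/3}\varrho^{-2}$. With $\varrho=n^{-1/8}$, the total error is at most $Q\delta^{-1/2}n^{-1/16}$. Since $\Phi$ is Lipschitz, the theorem follows. ∎

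## Appendix E. Proof of Theorem 5

### E.1 The construction

Take $Z=W$, $V=0$, $C=2$, $\Omega=I_K$ and $\beta_k=se_k$, with $X\sim\mathcal N_K(0,I_K)$ and $0\le s\le1$. When $s=0$ the covariates are omitted. Define $b>1$ by

$$\Phi\big((1-b)/\sqrt{1+s^2}\big)=1/(8K).$$

Let $d\ge1$ be an integer, and let $\eta>0$ satisfy $d\eta(b+1)\le1$. There are two kinds of risks.

- *Main risks* have $\Lambda_k(t)=t-b$ and $\alpha_k=0$.
- *Auxiliary risks* form $2d$ groups $(i,\pm)$, $i=1,\dots,d$, each of size $N$. In group $(i,\pm)$ we set $\Lambda_j(t)=i\eta t-b$ and $\alpha_j=\pm i\eta$.

Put $a_k(t)=\Lambda_k(t)-\alpha_kZ-sX_k$. Then $T^k>t$ if and only if $\epsilon_k>a_k(t)$.

We check (A3). Every risk has $P(T^k\le1)\le1/(8K)$, so $P(Y>1)\ge7/8$. Let

$$q_k=P(|Z|\le1,\ T^l>1\text{ for all }l\ne k\mid X).$$

This variable does not depend on $X_k$ and has mean at least $1/2$, so $P(q_k\ge1/4)\ge1/3$. If $|X_k|\le1$, $|Z|\le1$ and $t\in I$, then $|a_k(t)+b|\le2$. On the event $\{q_k\ge1/4,\ |X_k|\le1\}$ we thus have $S(t\mid R)>1/30$ and $f_k(t\mid R)\ge\eta\phi(b+2)/4$.

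So (A3) holds with $L=30$ and $p=c\,\eta\,\phi(b+2)$, for an absolute $c>0$. Assumptions (A1), (A2) and (A6) are immediate. For $s>0$, (A5) holds with $L=\max(30,1/s)$.

Let $h=\phi/(1-\Phi)$. This function is increasing and satisfies $h'(x)=h(x)(h(x)-x)$ and $h(x)\le1+|x|$. Consequently,

$$|h^{(l)}(x)|\le C_l(1+|x|)^lh(x),\qquad h(-b+y)\le e^{-b^2/2+by}.\tag{16}$$

For the second bound, use $h\le2\phi$ on $(-\infty,0]$ and $h(x)\le1+x$ on $(0,\infty)$.

Put $F(y)=\mathbb E\,h(-b-sX_1+y)$. Choose $\gamma_1,\dots,\gamma_d$ with $\sum_i\gamma_ii^l=\mathbb 1(l=1)$ for $l=1,\dots,d$. For $j$ in group $(i,\pm)$, define

$$v_j=\pm\frac{\gamma_i}{2N\eta F'(0)},\qquad D(t)=Z+\sum_jv_jh(a_j(t)),$$

where the sum runs over the auxiliary risks. Then

$$\mathbb E[D(t)\mid Z]=Z+\frac1{2\eta F'(0)}\sum_i\gamma_i\{F(i\eta(t-Z))-F(i\eta(t+Z))\}.$$

In the Taylor expansion of order $d$, the linear term cancels $Z$ and all other terms vanish. With $\tau=|t|+|Z|$,

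$$|\mathbb E[D(t)\mid Z]|\le C_d\,\eta^d\tau^{d+1}\sup_{|y|\le d\eta\tau}\frac{|F^{(d+1)}(y)|}{F'(0)}.\tag{17}$$

The score of the observed data is the conditional expectation of the score of the latent data (van der Vaart, 1998, Chapter 25). At $\Omega=I_K$, the latent scores for $\alpha_k$ and $\Omega_{kj}$ are $\epsilon_kZ$ and $\epsilon_k\epsilon_j$. Given the observed data, the errors are independent. Their conditional means are $\hat\epsilon_k=a_k(Y)$ if $\Delta_k=1$, and $\hat\epsilon_k=h(a_k(Y))$ otherwise.

### E.2 Part (a)

Use one main risk, so that $K=2dN+1$. Fix $s>0$ and $d$, put $\eta=K^{-1/(2d)}$, and let $N\to\infty$. Then $b^2=(2+2s^2+o(1))\log K$.

Write $x\lesssim y$ if $x\le K^{C_0(s^2+1/d)}y$ for all large $K$, where $C_0$ is absolute. Powers of $b$, factors $e^{O(b)}$ and constants depending on $d$ are absorbed in this notation. We have $1/p\lesssim K$. Since $F'(0)\ge c\,\phi(b+1)$, we also have $|v_j|\lesssim1$.

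Consider the submodel $\alpha_1=\theta$, $\Omega_{1j}=\theta v_j$. It has $\Psi=\theta$, and its score is

$$\hat\epsilon_1\Big(Z+\sum_jv_j\hat\epsilon_j\Big).$$

We bound the second moment of the score separately on $\{\Delta_1=1\}$ and $\{\Delta_1=0\}$.

By (16) and (17), $\mathbb E[D(t)\mid Z]^2\lesssim K^{-1}e^{3\tau}$. Given $Z$, the terms $h(a_j(t))$ are independent, with second moments $\lesssim K^{-2}e^{2\tau}$. Thus

$$\mathbb E D(t)^2\lesssim K^{-1}e^{3|t|}.$$

On $\{\Delta_1=1\}$ the score is $a_1(Y)D(Y)$. The variables $a_1(t)$ and $D(t)$ are independent, and $\phi(a_1(t))\le e^{-b^2/2+b(t-sX_1)}$. So this event contributes at most

$$\int_{-\infty}^2\mathbb E[a_1(t)^2\phi(a_1(t))]\,\mathbb E D(t)^2\,dt\lesssim K^{-2}.$$

On $\{\Delta_1=0\}$ we have $0\le\hat\epsilon_1\le h(a_1(2))$. This bound depends only on $X_1$, and by (16) its second moment is $\lesssim K^{-2}$.

Let $\tilde\epsilon_j$ be the conditional mean of $\epsilon_j$ given $X$, $Z$ and all the variables $\min(T^k,2)$. These variables determine the observed data. Given $(X,Z)$, the $\tilde\epsilon_j$ are independent and centered, and their laws do not involve $X_1$. With $a=a_j(2)$,

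$$\mathbb E\tilde\epsilon_j^2=\mathbb E[\Phi(a)-a\phi(a)+\phi(a)h(a)]\lesssim K^{-1}.$$

By Jensen's inequality, the contribution of $\{\Delta_1=0\}$ is at most

$$\mathbb E[h(a_1(2))^2]\Big(1+\sum_jv_j^2\,\mathbb E\tilde\epsilon_j^2\Big)\lesssim K^{-2}.$$

Hence $\mathcal I\lesssim K^{-2}$.

If $\Omega$ is held fixed, the score is $Z\hat\epsilon_1$. Restrict its second moment to the event where $\Delta_1=1$, $Y\in I$, $|X_1|\le1$ and $1/2\le|Z|\le1$. This gives $\mathcal I\ge c\,\phi(b+2)$, so $1/\mathcal I\lesssim K$. Taking $s$ small and $d$ large proves (a).

### E.3 Part (b)

Use two main risks, with $s=0$ and $N=1$, so that $K=2d+2$. Fix $K$ and let $\eta\to0$, so that $p$ is a constant multiple of $\eta$. Consider the submodel

$$\alpha_1=-\alpha_2=\theta,\qquad\Omega_{1j}=-\Omega_{2j}=\theta v_j\quad\text{for auxiliary }j.$$

It has $\Psi=\theta$, and its score is $(\hat\epsilon_1-\hat\epsilon_2)(Z+\sum_jv_j\hat\epsilon_j)$.

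Since $a_1=a_2$, the score vanishes unless one of the two main risks is observed. In that case it equals $\pm\{a_1(Y)-h(a_1(Y))\}D(Y)$. There are no covariates, so (16) and (17) bound $|D(t)|$ by $\eta^d$ times a polynomial in $\tau$. Therefore

$$\mathcal I\le2\int_{-\infty}^2\{t-b-h(t-b)\}^2\,\phi(t-b)\,\mathbb E D(t)^2\,dt\le C_K\eta^{2d}.$$

As $2d=K-2$, this proves (b). ∎
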